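# FROM TOP-k TO RANK SAMPLING WITH NOISY SELECTION SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prompt selectors for reinforcement learning with verifiable rewards (RLVR) often keep the $k$ highest of $n$ noisy scores. When latent scores and errors are both Gaussian, this rule is optimal, and its share of the oracle gain is the square root of reliability. We determine how much of this law survives for $k\le n/2$ when the additive errors are i.i.d., integrable and independent of the latent scores, but otherwise arbitrary. We measure reliability by comparing oracle and in-sample gains, which recovers the usual definition in the Gaussian case. Over arbitrary pools, top-$k$ selection guarantees $\Theta(\sqrt k/n)$ times the Gaussian prediction. The best factor over all selection rules is $(1+o(1))(k/n)\log(n/k)$ as $n/k\to\infty$. For i.i.d. Gaussian latent scores, the top-$k$ factor is $\Theta(1/(\sqrt k\log(n/k)))$, whereas the best factor tends to $1/2$. In both classes, including rank $r$ with probability proportional to $1/(r+k)$ is optimal up to a constant. The worst-case guarantee of top-$k$ selection can therefore be improved by a factor of order $\sqrt k\log(n/k)$, and no more. These results concern score gain, not training reward.

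## 1 INTRODUCTION

*From Selection to Switching in RLVR* (Anonymous, 2027) compares gradient-alignment and cached success-rate selectors. Both estimate scores from a few responses and keep the highest-scoring prompts. That study finds that its on-policy scores repeat poorly. Its Proposition 1 explains why such scores may still be useful: with i.i.d. Gaussian latent scores, Gaussian errors and reliability $\rho$, every rule $S$ satisfies

$$G(S)\le G(\mathrm{TopK})=\sqrt\rho\,G_{\rm or},\tag{1}$$

where $G$ is the latent gain over uniform sampling and $G_{\rm or}$ is the oracle gain. A two-prompt example there shows that a fixed pool can have a different ratio. This leaves open what is guaranteed outside the Gaussian model, and how far the selection rule could be improved.

**Top-$k$ selection can lose most of the gain.** Take that study's sizes, $n=400$ and $k=40$. Give 40 prompts latent score 1 and the rest 0, so $G_{\rm or}=0.9$. Add an error of $1.01$ to each score independently with probability $0.1$. Then $\rho\approx1/2$, and (1) predicts retention of about 70%.

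Top-40 selection takes every good prompt with an error, plus $(40-X)_+$ further good prompts, where $X\sim\mathrm{Bin}(400,0.1)$ counts the errors. Since $\mathbb E(40-X)_+\le3$, it retains at most $1/12$ of the oracle gain.

The top 80 ranks miss at most $(Y-40)_+$ good prompts, where $Y\sim\mathrm{Bin}(360,0.1)$. Cauchy–Schwarz gives $\mathbb E(Y-40)_+\le(\sqrt{48.4}-4)/2<1.5$. Choosing 40 of these 80 uniformly therefore retains at least 42%, using the same scores.

**From examples to worst-case guarantees.** We ask for the largest multiple of the square-root prediction that a rule achieves for every error law. Table 1 gives the answer.

*Table 1: Guaranteed multiple of $\sqrt{\rho_k}\,G_{\rm or}$, with $\rho_k$ defined in (2). Here $\alpha=k/n\le1/2$, $L=\log(n/k)$, errors are i.i.d. and additive, and limits take $n/k\to\infty$.*

| Latent scores | Errors | Top-$k$ | Inverse-rank sampling | Best rule |
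|---|---|---|---|---|
| i.i.d. Gaussian | Gaussian | $1$ | – | $1$ |
| i.i.d. Gaussian | Arbitrary | $\Theta(1/(\sqrt kL))$ | $\frac12+o(1)$ | $\frac12+o(1)$ |
| Arbitrary | Arbitrary | $\Theta(\sqrt k/n)$ | $(\frac12+o(1))\alpha L$ | $(1+o(1))\alpha L$ |

Our contributions are: (i) the order of the top-$k$ guarantee for all $k\le n/2$, with an exact formula for best-of-$n$ selection; (ii) examples limiting every rule, including rules that know the score and error laws; and (iii) rules that attain these limits asymptotically without knowing either law.

**Related approaches.** Equation (1) comes from classical selection theory (Brogden, 1949). Gaussian models remain a reference for data selection and best-of-$n$ evaluation (Fan et al., 2026; Landesberg, 2026). El-Mhamdi and Hoang (2024) and Kwa et al. (2024) show how error tails determine the gain as selection becomes extreme. Their results concern specified laws or tail classes. Ours hold uniformly over error laws at finite $n$.

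The closest work concerns prizes in rank-order tournaments (Drugov and Ryvkin, 2020; 2026). The later paper maximizes worst-case incentives under entropy or mean-type bounds on noise, and obtains logarithmic prizes and exponential worst-case noise in large tournaments. The idea of spreading weight across ranks for robustness appears there, as does the integral in (9). That analysis differentiates at a point where all competitors are equal. We treat finite gaps, arbitrary pools, discrete errors and rules that use score values.

Inverse-rank priorities were used as a replay heuristic by Schaul et al. (2016). Our reduction uses majorization (Marshall et al., 2011) and lattice noise, which is extremal for binary signalling in Shamai and Verdú (1992). Optimizing a rank procedure's performance over noise laws goes back to Hodges and Lehmann (1956).

## 2 SETTING AND COMPARISON OBJECTIVES

**Pools and scores.** Fix $1\le k\le n/2$, and put $\alpha=k/n$ and $L=\log(n/k)$. A pool is an integrable random vector $\theta\in\mathbb R^n$, possibly deterministic. We observe $y=\theta+\varepsilon$. The errors are i.i.d., integrable and independent of $\theta$. Their common mean plays no role. A rule maps $y$ to a set $S$ of exactly $k$ prompts, possibly at random.

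**Three gains.** Write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted coordinates of $x$, and $\bar x$ for their mean. With $h(x)=k^{-1}\sum_{r\le k}x_{(r)}-\bar x$, define

$$G(S)=\mathbb E\Big[\frac1k\sum_{i\in S}\theta_i-\bar\theta\Big],\qquad G_{\rm or}=\mathbb Eh(\theta),\qquad G_{\rm in}=\mathbb Eh(y).$$

An independent response sample measures $G(S)$. The sample used for ranking displays the in-sample gain $G_{\rm in}$. We assume $G_{\rm or}>0$. Jensen's inequality gives $G_{\rm in}\ge G_{\rm or}$.

**Selection reliability.** Let $c_{k,n}$ be the expected top-$k$ mean of $n$ independent standard normal variables. In the Gaussian model, $G_{\rm or}=\sigma_\theta c_{k,n}$ and $G_{\rm in}=\sigma_yc_{k,n}$. The usual reliability $\rho=\sigma_\theta^2/\sigma_y^2$ then equals

$$\rho_k=(G_{\rm or}/G_{\rm in})^2.\tag{2}$$

We use $\rho_k$ in general, because $\rho$ guarantees nothing over arbitrary random pools (Theorem 4).

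**Guarantee factors.** Define

$$\kappa(S)=\inf\frac{G(S)}{\sqrt{\rho_k}\,G_{\rm or}}=\inf\frac{G(S)\,G_{\rm in}}{G_{\rm or}^2},\tag{3}$$

where the infimum runs over all pools and error laws. Let $\gamma(S)$ be the same infimum restricted to i.i.d. Gaussian pools.

The symbol $\asymp$ hides absolute positive constants. Unless another limit is named, $o(1)$ and $\sim$ refer to $n/k\to\infty$, uniformly over $k$, pools and error laws.

## 3 RANK-BASED SELECTION STRATEGIES

**Rank rules.** A rank rule has weights $1\ge a_1\ge\dots\ge a_n\ge0$ summing to $k$. It sorts the scores, breaks ties uniformly and includes rank $r$ with probability $a_r$. Systematic sampling realizes these probabilities with exactly $k$ prompts (Madow, 1949). Top-$k$ selection has $a_r=\mathbf 1\{r\le k\}$.

**Inverse-rank sampling.** The rule IR uses

$$a_r=\frac{k}{H\,(r+k)},\qquad H=\sum_{r=1}^n\frac1{r+k}\le\log(1+n/k).\tag{4}$$

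These are valid probabilities: convexity over the first $2k$ terms gives $H\ge4k/(4k+1)\ge k/(k+1)$.

**Smoothed inverse-rank sampling.** For $L\ge10$, the rule SIR proceeds as follows.

1. Set aside a uniformly random pilot set $T$ of $2\lfloor n/(kL)\rfloor$ prompts.
2. Let $\widehat R$ be its maximum score minus its mean score, and put $D=L^{5/2}\widehat R$.
3. Replace each remaining score by $y_i-D\xi_i$, with independent standard exponential $\xi_i$.
4. Select $k$ of these $n-|T|$ prompts by IR.

Neither rule needs additional scoring rollouts.

## 4 RESULTS

### 4.1 Guarantees for Top-k Selection

**Top-$k$ selection obeys a square-root law for every error distribution.** Its factor, however, decreases as the pool grows at a fixed selected fraction.

**Theorem 1 (Top-$k$ guarantee).** *For all $1\le k\le n/2$,*

$$\kappa(\mathrm{TopK})\asymp\frac{\sqrt k}{n},\qquad\gamma(\mathrm{TopK})\asymp\frac1{\sqrt k\,L}.$$

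*For $k=1$ and every $n\ge2$,*

$$\kappa(\mathrm{TopK})=\frac{n^2}{2(n-1)}\left(\int_0^1\sqrt{x^{n-1}(1-x^{n-1})}\,dx\right)^2\sim\frac{\pi^2}{8n}.$$

Appendix A reduces the worst case of every rank rule to a two-level pool with integer-valued errors. Appendix B evaluates this reduction for top-$k$ selection.

### 4.2 Limits on Every Selection Rule

**Exponential errors limit all improvements.**

**Theorem 2 (Limits on improvement).** *For $1\le k\le n/2$, every rule satisfies*

$$\kappa(S)\le\kappa_{\max}:=\frac{kL}{(n-1)(1-\alpha)},\qquad\gamma(S)\le\frac{L}{c_{k,n}^2}.$$

*These bounds hold even if the rule is told the laws of $\theta$ and $\varepsilon$. Every rank rule satisfies $\kappa(S)\le\kappa_{\max}/2$.*

Here $\kappa_{\max}\sim\alpha L$ and $L/c_{k,n}^2\to1/2$. Appendix C gives the examples.

### 4.3 Attainment of the Limits

**All three bounds are asymptotically exact.**

**Theorem 3 (Optimal guarantees).** *For all $1\le k\le n/2$, we have $\kappa(\mathrm{IR})\asymp\alpha L$ and $\gamma(\mathrm{IR})\asymp1$. As $n/k\to\infty$,*

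$$\gamma(\mathrm{IR})\to\tfrac12,\qquad\kappa(\mathrm{IR})\sim\tfrac12\alpha L,\qquad\kappa(\mathrm{SIR})\sim\alpha L.$$

Appendices D and E prove the theorem. Together, Theorems 1–3 give

$$\frac{\sup_S\kappa(S)}{\kappa(\mathrm{TopK})}\asymp\frac{\sup_S\gamma(S)}{\gamma(\mathrm{TopK})}\asymp\sqrt k\,\log(n/k).$$

Top-$k$ selection responds to latent scores only near one cutoff, so errors that spread out the scores near that cutoff defeat it. IR responds at every scale between ranks $k$ and $n$. Lattice errors cost all rank rules a further factor of two, which smoothing recovers.

### 4.4 Correlation-Based Reliability

**The separation also holds under the original reliability measure.** Let $\rho=\operatorname{Var}(\theta_I)/\operatorname{Var}(y_I)$ for a uniformly random prompt $I$.

**Theorem 4 (Guarantees in terms of $\rho$).** *Let $1\le k\le n/2$.*

*(a) Over i.i.d. Gaussian pools and finite-variance errors, put $\lambda(S)=\inf G(S)/(\sqrt\rho\,\sigma_\theta)$. Then $\lambda(\mathrm{TopK})\le9/\sqrt n$, and every rule has $\lambda(S)\le1$. The rank rule $a_r=2\alpha(n-r)/(n-1)$ has $\lambda\ge6/(5\sqrt5)>0.53$.*

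*(b) Over arbitrary random pools, there are instances with $\rho\to1$ and $\sup_SG(S)/G_{\rm or}\to0$.*

With Gaussian errors, the top-$k$ ratio in (a) equals $c_{k,n}$. Appendix F contains the proof.

## 5 DISCUSSION AND LIMITATIONS

The Gaussian law makes two claims: unreliable scores retain useful gain, and top-$k$ selection extracts the most. The first survives for all i.i.d. additive errors, with the factor in Theorem 1. The second fails by an unbounded factor in the worst case, even when latent scores remain Gaussian.

**Limitations.** We analyze one selection step and its score gain, and make no claim about final reward or switching times. Gradient and success-rate scores can have prompt-dependent errors, which our guarantees do not cover. The comparisons are between worst cases, and top-$k$ remains optimal in the fully Gaussian model. The constants in the order bounds are not optimized. SIR is an asymptotic construction rather than a tuned method.

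## 6 CONCLUSION

Under i.i.d. additive errors and $k\le n/2$, changing the selection rule improves the worst-case guarantee (3) by a factor of order $\sqrt k\log(n/k)$. Inverse-rank sampling achieves this order from the same scores. Exponential errors exclude any larger improvement, and smoothed inverse-rank sampling attains the limiting constant over arbitrary pools.

## AI USE STATEMENT

An AI system produced the results and the text. No experiments were run, and the proofs have not been machine-checked.

## REFERENCES

Anonymous. From Selection to Switching in RLVR. Submission to ICLR 2027.

Hubert E. Brogden. When testing pays off. Personnel Psychology, 2(2):171–183, 1949.

Mikhail Drugov and Dmitry Ryvkin. Tournament rewards and heavy tails. Journal of Economic Theory, 190:105116, 2020.

Mikhail Drugov and Dmitry Ryvkin. Robust Tournaments. arXiv:2507.16348, version of November 2026.

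Bradley Efron. Tweedie's formula and selection bias. Journal of the American Statistical Association, 106:1602–1614, 2011.

El-Mahdi El-Mhamdi and Lê-Nguyên Hoang. On Goodhart's law, with an application to value alignment. arXiv:2410.09638, 2024.

Simin Fan, Alireza Abdollahpoorrostam, and Martin Jaggi. OptiSelect: How does the Optimizer Shape Data Curriculum? arXiv:2610.03432, 2026.

J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. Annals of Mathematical Statistics, 27:324–335, 1956.

Thomas Kwa, Drake Thomas, and Adrià Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. NeurIPS 2024.

Eddie Landesberg. When LLM Judge Scores Look Good but Best-of-N Decisions Fail. arXiv:2603.12520, 2026.

F. J. MacWilliams and N. J. A. Sloane. The Theory of Error-Correcting Codes. North-Holland, 1977.

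William G. Madow. On the theory of systematic sampling, II. Annals of Mathematical Statistics, 20:333–354, 1949.

Albert W. Marshall, Ingram Olkin, and Barry C. Arnold. Inequalities: Theory of Majorization and Its Applications. Second edition, Springer, 2011.

Tom Schaul, John Quan, Ioannis Antonoglou, and David Silver. Prioritized Experience Replay. ICLR 2016.

Shlomo Shamai and Sergio Verdú. Worst-case power-constrained noise for binary-input channels. IEEE Transactions on Information Theory, 38:1494–1511, 1992.

## A EXACT FACTORS FOR RANK RULES

**Fixed pools suffice for lower bounds.** Suppose $G\ge0$ and $GG_{\rm in}\ge cG_{\rm or}^2$ for every fixed pool. Conditioning on $\theta$ and applying Cauchy–Schwarz gives the same inequality for random pools.

**Rank functionals.** For a rank rule $a$, put $d_r=a_r-a_{r+1}$ and

$$h_a(x)=\sum_r\Big(\frac{a_r}k-\frac1n\Big)x_{(r)},\qquad\Psi_a(x)=\mathbb Eh_a(x+\varepsilon),\qquad\omega_a(m)=\frac1k\sum_{r\le m}a_r-\frac mn\ge0.$$

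We omit the subscript $a$ for top-$k$ selection. The function $h_a$ is a maximum of linear functions, one for each permutation. Thus $h_a$ and $\Psi_a$ are convex and symmetric. They are also unchanged by a common shift of the coordinates. Summation by parts gives

$$h_a(x)=\int_{\mathbb R}\omega_a(\#\{i:x_i>z\})\,dz.\tag{5}$$

Define

$$w(p)=\mathbb E\,\omega(\mathrm{Bin}(n,p)),\qquad B_a(p)=\mathbb E\,d_{1+\mathrm{Bin}(n-2,p)},\qquad I(a)=\int_0^1\sqrt{B_aw}\,dp.$$

Then $\Psi(0)=\int w(\Pr(\varepsilon_1>z))\,dz$ and $w\le1-\alpha$.

Let $\ell=\lfloor n/k\rfloor\ge2$. Form $k$ disjoint groups of $\ell$ trials and count the groups containing a success. This count is at most $\min(\mathrm{Bin}(n,p),k)$, so

$$w(p)\ge1-(1-p)^\ell-p\ge(1-p)\big(1-e^{-(\ell-1)p}\big).\tag{6}$$

Since $(\ell-1)\alpha\ge1/3$, we have $w\ge1/15$ on $[\alpha,3/4]$. Also $w\ge1-o(1)$ on $[\alpha L^3,1/L]$.

The same grouping gives $c_{k,n}\ge c_{1,\ell}$, and the expected normal maximum satisfies $0<c_{1,\ell}\sim\sqrt{2\log\ell}$. Jensen's inequality gives $e^{tc_{k,n}}\le(n/k)e^{t^2/2}$ for $t>0$. Hence

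$$c_{k,n}^2\le2L,\qquad c_{k,n}^2\asymp L,\qquad c_{k,n}^2\sim2L.$$

**Staircases.** A staircase is the tail sequence $\mathbf p=(p_m)_{m\in\mathbb Z}$ of an integrable integer-valued variable. It is nonincreasing from 1 to 0. For $1\le j<n$, using independent binomials, let

$$W_{a,j}(s,t)=\mathbb E\,\omega_a\big(\mathrm{Bin}(j,s)+\mathrm{Bin}(n-j,t)\big).$$

The second difference of $\omega_a$ at $m$ is $-d_{m+1}/k$. Therefore

$$K_{a,j}(s,t):=-\partial_s\partial_tW_{a,j}(s,t)=\frac{j(n-j)}k\,\mathbb E\,d_{1+\mathrm{Bin}(j-1,s)+\mathrm{Bin}(n-j-1,t)}\ge0.$$

Write $W$ and $K$ for the top-$k$ case with $j=k$, and set

$$\mathcal A(\mathbf p)=\sum_mW(p_{m-1},p_m),\qquad\mathcal V_{a,j}(\mathbf p)=\sum_m\iint_{p_m<t<s<p_{m-1}}K_{a,j}(s,t)\,dt\,ds.$$

For a fixed nonconstant pool, let $\Delta_j>0$ be the mean of its $j$ largest entries minus the mean of the others. Put $\Delta=\Delta_k$, so $G_{\rm or}=(1-\alpha)\Delta$.

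**Lemma 1 (Two-level reduction).** *Fix a nonconstant pool. For $u\in[0,1)$, let $p^u_m=\Pr(\varepsilon_1>\Delta_j(m+u))$. Then*

$$G(a)\ge\Delta_j\int_0^1\mathcal V_{a,j}(\mathbf p^u)\,du\ge0.$$

*For $j=k$, also $G_{\rm in}\ge\Delta\int_0^1\mathcal A(\mathbf p^u)\,du\ge\Psi(0)$. Every staircase satisfies $\mathcal A(\mathbf p)\ge\max\{1-\alpha,\sum_mw(p_m)\}$.*

*Proof.* Let $r(i)$ be the observed rank of prompt $i$. Since $h_a$ is a maximum over permutations,

$$\sum_i\Big(\frac{a_{r(i)}}k-\frac1n\Big)\theta_i\ge h_a(y)-h_a(\varepsilon).\tag{7}$$

Equality holds if the observed ranking also sorts $\varepsilon$. Thus $G(a)\ge\Psi_a(\theta)-\Psi_a(0)$.

Let $e_j$ have $j$ ones and $n-j$ zeros. Average $\theta$ over permutations within its top $j$ entries and within the rest. Convexity, symmetry and shift invariance give $\Psi_a(\theta)\ge\Psi_a(\Delta_je_j)$. Substituting $z=\Delta_j(m+u)$ in (5) gives

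$$\Psi_a(\Delta_je_j)=\Delta_j\int_0^1\sum_mW_{a,j}(p^u_{m-1},p^u_m)\,du,\qquad\Psi_a(0)=\Delta_j\int_0^1\sum_mW_{a,j}(p^u_m,p^u_m)\,du.$$

For $p\le p'$,

$$W_{a,j}(p',p)-W_{a,j}(p,p)=\int_p^{p'}(\partial_1W_{a,j})(s,s)\,ds+\iint_{p<t<s<p'}K_{a,j}\,dt\,ds.$$

The first integrand is $\frac jn\frac d{ds}W_{a,j}(s,s)$, which integrates to zero over $[0,1]$. Summing over the steps of a staircase therefore leaves exactly $\mathcal V_{a,j}$. This proves the gain bounds and $\mathcal A\ge\sum_mw(p_m)$.

Finally, $\min(X+Y,k)\ge X$ for $X\le k$ and $Y\ge0$. Hence $W(s,t)\ge(1-\alpha)(s-t)$, and summing gives $\mathcal A\ge1-\alpha$. ∎

**Lemma 2 (Exact factors).** *Every rank rule satisfies*

$$\kappa(a)=\inf_{\mathbf p}\frac{\mathcal A(\mathbf p)\,\mathcal V_{a,k}(\mathbf p)}{(1-\alpha)^2}\le\frac{n\,I(a)^2}{2(1-\alpha)},\qquad\gamma(a)=\frac{n(n-1)}{k\,c_{k,n}^2}I(a)^2\ge\frac{\kappa(a)}{\kappa_{\max}}.\tag{8}$$

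*Proof.* Lemma 1 and Cauchy–Schwarz in $u$ show that $\kappa(a)$ is at least the stated infimum.

For the converse, take integer errors with tail $\mathbf p$ and the pool $te_k$, where $0<t<1$. Sorting the scores sorts the errors, so (7) is an equality. As $t\uparrow1$, the gains $G(a)$, $G_{\rm in}$ and $G_{\rm or}$ tend to $\mathcal V_{a,k}$, $\mathcal A$ and $1-\alpha$.

Next let $g$ be a positive continuous probability density on $[0,1]$. Take the staircase that cuts $[0,1]$ into $N$ intervals of equal $g$-mass. Since $K_{a,k}(p,p)=(n-k)B_a(p)$, Riemann sums give, as $N\to\infty$,

$$\mathcal A/N\to\int wg,\qquad N\,\mathcal V_{a,k}\to\frac{n-k}2\int\frac{B_a}g.$$

For $g\propto\sqrt{(B_a+\eta)/(w+\eta)}$, the product $\int wg\int B_a/g$ is at most $\big(\int\sqrt{(B_a+\eta)(w+\eta)}\big)^2$. Letting $\eta\downarrow0$ proves the upper bound on $\kappa(a)$.

For a Gaussian pool, we may take $\theta_i\sim\mathcal N(0,\sigma^2)$. The scores have a smooth positive density $f$ that vanishes at infinity. Let $p(z)$ be their tail. Differentiating the convolution gives Tweedie's identity $\mathbb E[\theta_i\mid y]=-\sigma^2f'(y_i)/f(y_i)$ (see Efron, 2011).

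A prompt with score $z$ is included with probability $\mathbb Ea_{1+\mathrm{Bin}(n-1,p(z))}$. This has derivative $(n-1)f(z)B_a(p(z))$. Integration by parts and (5) give

$$G(a)=\frac{\sigma^2n(n-1)}k\int f(z)^2B_a(p(z))\,dz,\qquad G_{\rm in}=\int w(p(z))\,dz.\tag{9}$$

By Cauchy–Schwarz, the product of these integrals is at least $I(a)^2$. Also $G_{\rm or}=\sigma c_{k,n}$.

For sharpness, use errors distributed as $X_g=\int_U^1g$, with $U$ uniform on $[0,1]$. Their density is $1/g(p)$ at the point with tail $p$. As $\sigma\to0$, the score density converges to this density in $L^2$, and the tails converge uniformly. The first integral in (9) thus tends to $\int B_a/g$. The second tends to $\int wg$, because $h$ is Lipschitz. The preceding choice of $g$ proves the formula for $\gamma(a)$.

The last inequality in (8) follows from $c_{k,n}^2\le2L$. ∎

## B PROOF OF THE TOP-k GUARANTEE

**Upper bounds.** A density $b$ with mean $\mu$ and standard deviation $s$ satisfies Carlson's inequality, by Cauchy–Schwarz:

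$$\Big(\int\sqrt b\Big)^2\le\int b(p)\Big(1+\frac{(p-\mu)^2}{s^2}\Big)dp\int_{\mathbb R}\frac{dp}{1+(p-\mu)^2/s^2}=2\pi s.\tag{10}$$

For top-$k$ selection, $b=(n-1)B$ is the $\mathrm{Beta}(k,n-k)$ density, with $s\le\sqrt k/n$. Hence $I^2\le2\pi(1-\alpha)\sqrt k/(n(n-1))$. Lemma 2 gives

$$\kappa(\mathrm{TopK})\le\frac{\pi\sqrt k}{n-1},\qquad\gamma(\mathrm{TopK})\le\frac{2\pi}{\sqrt k\,c_{k,n}^2}.$$

**Lower bounds.** Put $\delta=\sqrt k/(2n)\le\alpha/2$ and $J=[\alpha,\alpha+\delta]\subseteq[\alpha,3/4]$. We use the binomial estimate

$$\binom nk\alpha^k(1-\alpha)^{n-k}\ge\big(8n\alpha(1-\alpha)\big)^{-1/2}$$

(MacWilliams and Sloane, 1977, Chapter 10, Lemma 7).

For $p\in J$, the Bernoulli divergence satisfies $n\,\mathrm{KL}(\alpha\|p)\le n\delta^2/(p(1-p))\le1$. Therefore

$$B(p)=\frac{k(n-k)}{n(n-1)p(1-p)}\Pr(\mathrm{Bin}(n,p)=k)\ge\frac23\cdot\frac{e^{-1}}{\sqrt{8k}}\ge\frac1{12\sqrt k}.$$

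Consider $n-2$ independent trials with success probabilities $t_i$. Apply the arithmetic–geometric mean inequality to the outcomes with $k-1$ successes. Their total probability is at least $\prod_iB(t_i)^{1/(n-2)}$. Thus $K(s,t)\ge(n-k)\min\{B(s),B(t)\}$, which also holds trivially for $n=2$.

Suppose a staircase has $N$ terms in the interior of $J$. Lemma 1 and (6) give $\mathcal A\ge\max\{1/2,N/15\}\ge(N+1)/17$. These terms cut $J$ into at most $N+1$ pieces, whose triangles have total area at least $\delta^2/(2(N+1))$. Hence

$$\mathcal V\ge\frac n2\cdot\frac1{12\sqrt k}\cdot\frac{\delta^2}{2(N+1)}=\frac{\sqrt k}{192\,n(N+1)}.$$

Both lower bounds follow from (8), since $\kappa_{\max}\asymp\alpha L$.

**The exact value for $k=1$.** Put $x_m=1-p_m$, $v(x)=x^{n-1}$ and $v_m=v(x_m)$. For step $m$, write $\delta x,\delta v$ for the increments and $\tilde x,\tilde v$ for the endpoint averages. The definitions give

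$$\mathcal A=\frac{n-1}n+\sum_mx_{m-1}(1-v_m),\qquad\mathcal V=\sum_m\int_{x_{m-1}}^{x_m}(v_m-v(x))\,dx\ge\frac12\sum_m\delta x\,\delta v.$$

The inequality uses convexity of $v$. Expanding a product gives

$$\tilde x(1-\tilde v)=x_{m-1}(1-v_m)+\tfrac12\big[(1-\tilde v)\,\delta x+\tilde x\,\delta v\big]-\tfrac14\delta x\,\delta v.$$

Telescoping $x_mv_m$ shows that $\sum\tilde x\,\delta v=\sum(1-\tilde v)\,\delta x$. By convexity, this sum is at most $\int_0^1(1-v)=(n-1)/n$. Consequently $\mathcal A\ge\sum\tilde x(1-\tilde v)$.

On each step, $\tilde x\,\delta x=\int x\,dx$ and $(1-\tilde v)\,\delta v=\int(1-v)v'\,dx$. Applying Cauchy–Schwarz across steps and then within each step gives

$$\sqrt{2\mathcal A\mathcal V}\ge\sum_m\sqrt{\tilde x\,\delta x\,(1-\tilde v)\,\delta v}\ge\int_0^1\sqrt{x(1-v)v'}\,dx=\sqrt{n-1}\,I,$$

where $I=\int_0^1\sqrt{x^{n-1}(1-x^{n-1})}\,dx$. This matches the upper bound in (8). Substituting $v=x^{n-1}$ shows that $(n-1)I\to\pi/2$. Theorem 1 follows. ∎

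## C EXAMPLES LIMITING EVERY RULE

For independent standard exponentials, $\mathbb E\xi_{(r)}=\sum_{i=r}^n1/i$. Together with (5), this gives

$$\int_0^1\frac{w(p)}p\,dp=\mathbb Eh(\xi)=\sum_{i=k+1}^n\frac1i\le L.$$

Take errors $\varepsilon=\tau\xi$. Subadditivity of $h$ gives $G_{\rm in}\le G_{\rm or}+\tau L$. We let $\tau\to\infty$ with $k,n$ fixed.

**Arbitrary pools.** Let $\theta$ be a uniformly random permutation of $e_k$, so $G_{\rm or}=1-\alpha$. Given $y$, all placements of the ones among $\{i:y_i\ge1\}$ have equal likelihood, and all other placements are impossible.

The number of scores below 1 is $M\sim\mathrm{Bin}(n-k,1-e^{-1/\tau})$. Every rule therefore has

$$G(S)\le\mathbb E\frac k{n-M}-\frac kn=\frac{k(n-k)}{\tau\,n(n-1)}+O(\tau^{-2}).$$

Substitution in (3) gives $\kappa(S)\le\kappa_{\max}$.

**Gaussian pools.** Let $\theta_i$ be standard normal with density $\phi$. The score density is

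$$f(z)=\tau^{-1}e^{-z/\tau}\int_{-\infty}^ze^{x/\tau}\phi(x)\,dx,$$

so $-f'/f\le1/\tau$. Every posterior mean is at most $1/\tau$, and hence $G(S)\le1/\tau$. This gives $\gamma(S)\le L/c_{k,n}^2$.

**Rank rules.** The beta integral gives

$$\int_0^1pB_a(p)\,dp=\frac{\sum_rr\,d_r}{n(n-1)}=\frac{k-na_n}{n(n-1)}.$$

By Cauchy–Schwarz, $I(a)^2\le kL/(n(n-1))$. Lemma 2 yields $\kappa(a)\le\kappa_{\max}/2$, completing Theorem 2. ∎

## D GUARANTEES FOR INVERSE-RANK SAMPLING

**Lemma 3 (Gain across a range of tail probabilities).** *Fix a nonconstant pool and $k\le j\le n/2$, and put $\beta=j/n$. Let $0<p_-<p_+<1$. Suppose $\{z:p_-<\Pr(\varepsilon_1>z)<p_+\}$ has length at most $R$. Then*

$$G(\mathrm{IR})\ge\frac{\beta(1-\beta)}H\,(R+\Delta_j)\,\chi\Big(\frac{\Lambda\Delta_j}{R+\Delta_j}\Big),\tag{11}$$

*where $\chi(x)=e^x-1-x$ and $\Lambda=\log\frac{3\beta+p_+}{3\beta+p_-}$.*

*Proof.* For IR, $d_{1+m}\ge k/(H(m+k+2)^2)$, and this lower bound is convex in $m$. The binomial sum in $K_{a,j}$ has mean at most $j-1+nt$. Jensen's inequality gives

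$$K_{a,j}(s,t)\ge\frac{\beta(1-\beta)}{H(3\beta+t)^2}.$$

Direct integration shows that

$$\iint_{p<t<s<p'}\frac{dt\,ds}{(3\beta+t)^2}=\chi\Big(\log\frac{3\beta+p'}{3\beta+p}\Big).$$

Suppose $\mathbf p^u$ has $N_u$ terms in $(p_-,p_+)$. They cut this interval into at most $N_u+1$ pieces, and the corresponding logarithms sum to $\Lambda$. By convexity of $\chi$,

$$\mathcal V_{a,j}(\mathbf p^u)\ge\frac{\beta(1-\beta)}H(N_u+1)\,\chi\Big(\frac\Lambda{N_u+1}\Big).$$

The function $\nu\mapsto\nu\chi(\Lambda/\nu)$ is convex and decreasing, and $\int_0^1N_u\,du\le R/\Delta_j$. Jensen's inequality and Lemma 1 finish the proof. ∎

**All pool sizes.** Take $j=k$ and $[p_-,p_+]=[\alpha,3/4]$. By (6) and $G_{\rm in}\ge\Psi(0)$, we may use $R=15G_{\rm in}$. Then $R+\Delta\le17G_{\rm in}$.

Here $H\le2L$ and $\Lambda=\log(\frac34+\frac3{16\alpha})\asymp L$. Using $\chi(x)\ge x^2/2$ in (11) gives $\kappa(\mathrm{IR})\ge c\,\alpha L$ for an absolute $c>0$.

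**The limiting constant.** Take $j=k$ and $[p_-,p_+]=[\alpha L^3,1/L]$. Now $\Lambda\sim L$ and $H\le(1+o(1))L$. We may use $R=(1+o(1))G_{\rm in}$.

If $\Delta\le G_{\rm in}/\sqrt L$, the bound $\chi(x)\ge x^2/2$ gives

$$G(\mathrm{IR})\ge(\tfrac12-o(1))\,\alpha L\,\Delta^2/G_{\rm in}.$$

Otherwise use $R+\Delta\le3G_{\rm in}$ and $\chi(x)\ge x^3/6$. These give $G(\mathrm{IR})\ge c'\alpha L^{3/2}\Delta^2/G_{\rm in}$ for an absolute $c'>0$, which is larger for large $L$.

Thus $\kappa(\mathrm{IR})\ge(\frac12-o(1))\alpha L$. The inequality $\gamma\ge\kappa/\kappa_{\max}$ and Theorem 2 give all claims about IR in Theorem 3. ∎

## E THE SMOOTHED RULE

Throughout this appendix $n/k$ is sufficiently large. Put $p_-=\alpha L^3$ and $p_+=L^{-6}$. Choose error quantiles $z_0\le z_+$ with

$$\Pr(\varepsilon_1>z_0)\le1/L\le\Pr(\varepsilon_1\ge z_0),\qquad\Pr(\varepsilon_1>z_+)\le p_-\le\Pr(\varepsilon_1\ge z_+),$$

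and let $R_0=z_+-z_0$.

**Lemma 4 (Smoothing at a fixed scale).** *Fix a pool and numbers $A,D$ with $A\ge G_{\rm in}$, $A>0$ and $L^2R_0\le D\le L^4A$. Applying IR to $y-D\xi$ gives*

$$G\ge(1-o(1))\,\alpha L\,G_{\rm or}^2/A.$$

*Proof.* Constant pools are trivial. Let $\varepsilon'=\varepsilon-D\xi$, $z_-=z_0-2L^{-5}D$ and $R=z_+-z_-$. Then

$$\Pr(\varepsilon_1'>z_+)\le p_-,\qquad\Pr(\varepsilon_1'\ge z_-)\ge L^{-1}\big(1-e^{-2L^{-5}}\big)\ge p_+.$$

Lemma 3 therefore applies to $\varepsilon'$ with this $R$. By (6), $R_0\le(1+o(1))\Psi(0)$. The assumptions on $D$ then give

$$R\le(1+o(1))A,\qquad R\le2D/L^2.$$

Put $j=k\lceil L^3\rceil$ and $\beta=j/n$. For both splits $k$ and $j$, Lemma 3 has $\Lambda\sim L$.

*Case 1: $\Delta\ge R$.* The split $k$ gives $G\ge\alpha(1-\alpha)\Delta\chi(\Lambda/2)/H\ge\alpha L\Delta$. This suffices because $G_{\rm or}\le\min\{\Delta,A\}$.

*Case 2: $\Delta<R$ and $\Delta_j\ge\Delta/L$.* Use the split $j$, the bound $\chi(x)\ge x^2/2$, and monotonicity of $t^2/(R+t)$. They give $G\ge(\frac12-o(1))\alpha L^2\Delta^2/R$, which suffices.

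*Case 3: $\Delta<R$ and $\Delta_j<\Delta/L$.* Here $D>0$ and $\Delta/D=o(1)$. Order the pool as $\theta_1\ge\dots\ge\theta_n$, with $\bar\theta=0$. Let $j'=n-\lceil n/\sqrt L\rceil$. Since $\Delta_j\ge\frac{n-j'}n(\theta_j-\theta_{j'})$, we have

$$\theta_j\le\Delta_j<\Delta/L,\qquad\theta_j-\theta_{j'}\le\Delta/\sqrt L.\tag{12}$$

The smoothed errors have density $f(z)=D^{-1}\mathbb E[e^{-(\varepsilon_1-z)/D}\mathbf 1\{\varepsilon_1\ge z\}]$. Consequently,

$$f(z-t)\ge e^{-t/D}f(z)\qquad(t\ge0).\tag{13}$$

Let $\bar f$ and $\bar p$ be the average density and tail of the smoothed scores of prompts $j+1,\dots,j'$. There are $(1-o(1))n$ such prompts. Across $[z_-+\theta_{j'},\,z_++\theta_j]$, the tail $\bar p$ falls from at least $p_+$ to at most $p_-$. This interval has length $(1+o(1))R$. Cauchy–Schwarz gives

$$\int\frac{\bar f^2}{(3\beta+\bar p)^2}\,dz\ge(1-o(1))\frac{L^2}R.\tag{14}$$

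Let $q_i$ be the inclusion probability of prompt $i$. Let $\varphi_i(z)$ be that probability when its smoothed score equals $z$. This function is nondecreasing.

For $i<l$, lowering $\theta_i$ to $\theta_l$ can only increase $q_l$, and makes the two prompts exchangeable. Hence

$$q_i-q_l\ge\mathbb E\varphi_i(\theta_i+\varepsilon_i')-\mathbb E\varphi_i(\theta_l+\varepsilon_i')\ge0.\tag{15}$$

Let $M_{il}(z)$ count the prompts other than $i,l$ whose smoothed scores exceed $z$. Prompts after $j'$ have tails at most $\bar p$, so $\mathbb EM_{il}(z)\le j+n\bar p(z)$. For $i\le k$, differentiation and Jensen's inequality give, almost everywhere,

$$\varphi_i'(z)=\sum_{l\ne i}f(z-\theta_l)\,\mathbb Ed_{1+M_{il}(z)}\ge(1-o(1))\frac{\alpha\,\bar f(z)}{L\,(3\beta+\bar p(z))^2}.$$

By (12) and (13), $f(z-\theta_j-t)\ge(1-o(1))e^{-t/D}\bar f(z)$ for all $t\ge0$. Put $u_i=\theta_i-\theta_j$. Equations (14) and (15), with $1-e^{-x}\ge x/(1+x)$, yield

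$$q_i-q_j\ge\int_0^{u_i}\!\!\int\varphi_i'(z)\,f(z-\theta_j-t)\,dz\,dt\ge(1-o(1))\frac{\alpha L}R\cdot\frac{u_i}{1+u_i/D}.$$

Every term in the next identity is nonnegative by (15). Keeping the pairs with $i\le k$ and $l>j$ gives

$$G=\frac1{kn}\sum_{i<l}(q_i-q_l)(\theta_i-\theta_l)\ge(1-o(1))\frac{\alpha L}R\cdot\frac1k\sum_{i\le k}\frac{u_i^2}{1+u_i/D}.$$

The function $u^2/(1+u/D)$ is convex and increasing. By (12), the mean of $u_1,\dots,u_k$ is $G_{\rm or}-\theta_j\ge(1-o(1))G_{\rm or}$. Since $G_{\rm or}/D=o(1)$, Jensen's inequality finishes the proof. ∎

**The pilot supplies a valid scale.** Fix a pool. Let $n'=n-|T|\sim n$, $\alpha'=k/n'$ and $L'=\log(n'/k)\sim L$. Define $p_-,z_0,z_+,R_0$ using these primed parameters.

Given $T$, split it into equal upper and lower halves by latent score. With probability at least $1-e^{-p_-|T|/2}=1-o(1)$, some prompt in the upper half has error at least $z_+$. By Markov's inequality, with probability at least $1-2/L'$, at least half of the lower half has errors at most $z_0$. On both events, a quarter of the pilot scores lie at least $R_0$ below the maximum. Thus $\widehat R\ge R_0/4$.

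Given $y$, each prompt is the pilot's maximizer with probability at most $|T|/n\le1/k$. Hence $\mathbb E[\widehat R\mid y]\le h(y)$, and $\Pr(\widehat R>LG_{\rm in})\le1/L$. The event

$$E=\{R_0/4\le\widehat R\le LG_{\rm in}\}$$

therefore has probability $1-o(1)$. On $E$, we have $L'^2R_0\le D\le L'^4G_{\rm in}$.

**Removing the pilot costs little.** Use a superscript $T$ for gains within the remaining pool. The quantity $n\,h(x)$ is the sum, over unselected entries, of their distances below the top-$k$ mean. Deleting entries cannot increase this sum. Therefore

$$G^T_{\rm or}\le\frac n{n'}G_{\rm or},\qquad G^T_{\rm in}\le A:=\frac n{n'}G_{\rm in}.$$

Replacing the deleted oracle prompts by uniformly chosen surviving non-oracle prompts shows that

$$\mathbb EG^T_{\rm or}\ge G_{\rm or}-\frac{|T|}n\Delta=(1-o(1))G_{\rm or}.$$

These bounds imply $\mathbb E[G^T_{\rm or}\mathbf 1_E]\ge(1-o(1))G_{\rm or}$.

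Condition on $T$ and its scores. The remaining errors are still i.i.d. The conditional gain over the remaining pool's mean is nonnegative by Lemma 1, and Lemma 4 applies on $E$. That mean has expectation $\bar\theta$. Hence

$$G(\mathrm{SIR})\ge(1-o(1))\frac{\alpha L}A\,\mathbb E\big[(G^T_{\rm or})^2\mathbf 1_E\big]\ge(1-o(1))\,\alpha L\,\frac{G_{\rm or}^2}{G_{\rm in}}.$$

Theorem 2 supplies the matching upper bound, completing Theorem 3. ∎

## F PROOF FOR CORRELATION-BASED RELIABILITY

**Every rule.** The Gaussian example in Appendix C has $G(S)\le1/\tau$ and $\sqrt\rho\,\sigma_\theta=(1+\tau^2)^{-1/2}$. Letting $\tau\to\infty$ gives $\lambda(S)\le1$.

**Linear rank weights.** Here $B_a=2\alpha/(n-1)$, so (9) gives $G=2\sigma_\theta^2\int f^2$. Every density with standard deviation $\sigma_y$ satisfies $\int f^2\ge3/(5\sqrt5\,\sigma_y)$ (Hodges and Lehmann, 1956). The stated bound follows.

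**Top-$k$ selection.** Let $b$ be the $\mathrm{Beta}(k,n-k)$ density, and put $Z_0=\int\sqrt b$ and $Z_1=\int p\sqrt b$. Use the errors $X_g$ from Lemma 2, with $g\propto\sqrt{b+\eta}$. Since $0\le X_g\le1$, their variance is at most $\mathbb EX_g=\int pg$. Letting $\sigma_\theta\to0$ and then $\eta\to0$ in (9) gives

$$\lambda(\mathrm{TopK})\le\alpha^{-1}Z_0^{3/2}Z_1^{1/2}.$$

By (10), $Z_0^2\le2\pi\sqrt k/n$. The function $p^2b$ is at most $2\alpha^2$ times the $\mathrm{Beta}(k+2,n-k)$ density, whose standard deviation is at most $\sqrt{3k}/n$. Thus $Z_1^2\le4\pi\alpha^2\sqrt{3k}/n$. Substitution gives

$$\lambda(\mathrm{TopK})\le\frac{2\pi(2\sqrt3)^{1/4}}{\sqrt n}<\frac9{\sqrt n}.$$

**Arbitrary random pools.** Take the two-level example in Appendix C, and multiply the whole pool by $\eta^{-2/3}$ with probability $\eta$. Then $G_{\rm or}\ge1-\alpha$, while every rule has $G(S)\le O(1/\tau)+\eta^{1/3}$. The latent variance diverges as $\eta\to0$, so $\rho\to1$ for each fixed $\tau$. Letting $\tau\to\infty$ sufficiently slowly proves part (b). ∎
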